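# Legendre duality without convexity: the sharp Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Legendre transform of a nonconvex function, in the sense of Ekeland, can be viewed as the set of hyperplanes tangent to its graph. We determine how much regularity is needed to recover the function from this set. For a function of $n\ge2$ variables of class $C^{1,\alpha}$ with $\alpha\ge 1-1/n$, the envelope of the set is the closure of the nondevelopable part of the graph. Hence nowhere developable functions of this class, and nowhere developable compact connected hypersurfaces of this class, are determined within the class by their tangent hyperplanes. The exponent is sharp: for every $0<\alpha<1-1/n$ there are two distinct nowhere developable $C^{1,\alpha}$ spheres, arbitrarily close to the round one, with the same tangent hyperplanes. For $n=1$, every differentiable function on an open interval is determined by its tangent lines, which answers a question of Abbondandolo and Mazzucchelli. We also show that, in finite dimensions, a $C^1$ function with a single-valued transform and a gradient with totally disconnected fibers satisfies Legendre reciprocity.

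**Key words:** biduality, characteristics, Ekeland transform, envelope, Hölder regularity, Legendre transform, tangent hyperplane

**Mathematics Subject Classification:** 49N15, 26B35, 53A20, 58E05, 35F21

## 1 Introduction

The Legendre transform is useful because it can be undone. If the affine function $\langle p,\cdot\rangle-c$ is tangent to $f$ at $x$, then $dc=\langle x,dp\rangle$, so the point of contact is recovered by differentiating $c$ with respect to $p$. This computation underlies the biduality theorem of projective geometry [18] and the construction of solutions of first order equations as envelopes. It uses two derivatives of $f$, although the transform involves only one. For convex functions, Fenchel duality removes the discrepancy.

Ekeland [3] extended the transform to nonconvex functions, for which it is multivalued. Penot [14] studied the functions whose transform is single-valued, in order to unite the classical and the convex theories of characteristics. In his definition of a Legendre function, the reciprocity relation $\partial f^L=(\partial f)^{-1}$ is an axiom. He derives it for differentiable functions when the gradient and its inverse obey pointwise Lipschitz bounds [14, Lemma 4.3]. This leaves a basic question: without convexity, when does the transform determine the function?

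In one variable the problem was studied by Horwitz [8]. Abbondandolo and Mazzucchelli [1] needed it for a length spectrum rigidity theorem. They give a proof for $C^2$ functions, credit Richardson with the $C^{1,1}$ case, and leave open the cases of $C^1$ and of differentiable functions [1, Remark A.4]. In several variables, smooth envelopes are treated in [13]. The reconstruction theorems of Fu [6] and Schapira [15] allow singularities, but they use more data, namely multiplicities or Euler characteristics. We know of no earlier result for the bare set of tangent hyperplanes of a nonconvex function below $C^{1,1}$.

We show that for $n\geq2$ variables the answer changes at the Hölder exponent
$$\alpha_n:=1-\frac1n .$$
Call $f$ *nowhere developable* if $\nabla f$ maps every nonempty open set onto a set of positive measure.

- If $f$ is of class $C^{1,\alpha_n}$, the envelope of its tangent hyperplanes is the closure of the nondevelopable part of its graph (Theorem 5.1). In this class, a nowhere developable function, or a nowhere developable compact connected hypersurface, is determined by its tangent hyperplanes.
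- For every $0<\alpha<\alpha_n$ these conclusions fail in $C^{1,\alpha}$, even arbitrarily near a paraboloid or a sphere (Theorem 6.2).

For surfaces in $\mathbb R^3$, the threshold is thus $C^{1,1/2}$. In one variable, differentiability suffices and no nondegeneracy is needed (Theorem 5.3).

The exponent comes from a count. The hyperplanes tangent to $f$ over a ball of radius $r$ lie in a plate of width $r^\alpha$ and thickness $r^{1+\alpha}$. Such a plate meets a transversal hypersurface of the dual space in a set of area about $r^{n\alpha+1}$, and there are about $r^{-n}$ plates. So they can cover a transversal hypersurface only if $n\alpha+1\le n$.

Three further arguments are needed. Section 3 excludes the case of equality. Section 4 shows, by a minimax construction, that the transform contains enough pieces of $C^1$ hypersurfaces, although $f$ need not be twice differentiable anywhere. Section 6 realizes the covering when $n\alpha+1<n$. The minimax construction also removes the Lipschitz bounds from Penot's lemma in finite dimensions (Section 7). The last section draws the consequence for the method of characteristics.

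Throughout, $\Omega$ is an open subset of $\mathbb R^n$, $B(x,r)$ is the closed ball, $|A|$ is outer Lebesgue measure and $\mathcal H^k$ is Hausdorff measure. We write $f\in C^{1,\alpha}(\Omega)$ when $\nabla f$ is *locally* $\alpha$-Hölder.

## 2 Preliminaries: transforms and envelopes

We identify $(p,c)\in\mathbb R^n\times\mathbb R$ with the affine function $\langle p,\cdot\rangle-c$.

**Definition 2.1** *The* transform *of a differentiable function $f:\Omega\to\mathbb R$ is the set*
$$T(f):=\{(\nabla f(x),\ \langle\nabla f(x),x\rangle-f(x)) : x\in\Omega\}.$$
*A point $x$ which produces $(p,c)$ is a* contact point *of $(p,c)$ with $f$. The* jet *of $f$ at $x$ is $Jf(x):=(x,\nabla f(x),f(x))$.*

In the terminology of [14], $f$ is an *Ekeland function* when $T(f)$ is the graph of a function, denoted by $f^E$. In general $T(f)$ is a rough set, so its envelope has to be defined.

Call $p$ an *essential point* of $Q\subset\mathbb R^n$ if every neighborhood of $p$ meets $Q$ in a non-null set. Almost every point of $Q$ is essential.

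**Definition 2.2** *For $T\subset\mathbb R^n\times\mathbb R$ and $\varphi\in C^1(\mathbb R^n)$, let $Q_\varphi(T):=\{p:(p,\varphi(p))\in T\}$. We call $\varphi$ a* sheet *of $T$ if $|Q_\varphi(T)|>0$. The* envelope *$\mathcal E(T)$ is the closure of the set of triples*
$$j_\varphi(p):=\big(\nabla\varphi(p),\ p,\ \langle p,\nabla\varphi(p)\rangle-\varphi(p)\big),$$
*where $\varphi\in C^1(\mathbb R^n)$ and $p$ is an essential point of $Q_\varphi(T)$.*

A Lipschitz function coincides with a $C^1$ function outside a set of arbitrarily small measure [5, 3.1.16]. So $T$ has a sheet as soon as it contains the graph of a Lipschitz function over a non-null set.

**Definition 2.3** *The* curved set *$\operatorname{Cur}f$ consists of the points $x\in\Omega$ such that $|\nabla f(V)|>0$ for every neighborhood $V\subset\Omega$ of $x$.*

Thus $f$ is nowhere developable when $\operatorname{Cur}f=\Omega$. A countable covering shows that
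$$|\nabla f(\Omega\setminus \operatorname{Cur}f)|=0. \tag{1}$$
A hypersurface is nowhere developable if its Gauss map sends nonempty open sets onto non-null sets. Equivalently, its local graph representations are nowhere developable.

**Example 1.** If $f$ is of class $C^2$, then $\operatorname{Cur}f$ is the closure in $\Omega$ of $\{\det D^2f\ne0\}$, by the inverse function theorem and Sard's theorem.

**Example 2.** Let $\Omega:=\mathbb R^2\setminus([0,\infty)\times\{0\})$, and let $h\neq0$ be smooth on $\mathbb R$ and zero on $(-\infty,1]$. Put $f(x):=h(x_1)$ for $x_2>0$ and $f(x):=0$ otherwise. Then $f$ and $x\mapsto f(x_1,-x_2)$ are distinct smooth functions with the same transform. So on general domains some nondegeneracy is required.

We shall use the following variant of Eilenberg's inequality.

**Lemma 2.4** *Let $k\in\{0,1\}$, let $E\subset\mathbb R^n$ be bounded, let $u:E\to\mathbb R^n$, and set*
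$$\theta(x):=\limsup_{r\to0}\ r^{k-n}\,|u(E\cap B(x,r))|\qquad (x\in E).$$

*(a) If $\theta$ is bounded, then $\mathcal H^k(u^{-1}(p))<\infty$ for almost every $p$.*

*(b) If $\theta$ is finite on $E$ and zero almost everywhere on $E$, then $\mathcal H^k(u^{-1}(p))=0$ for almost every $p$.*

**Proof.** Suppose $\theta<\varepsilon$ on $A\subset E$. Given $\delta>0$, choose an open set $O\supset A$ with $|O|\le|A|+\delta$. The $5r$-covering lemma yields disjoint balls $B(x_i,r_i)\subset O$, with $r_i<\delta$, such that the balls $B_i:=B(x_i,5r_i)$ cover $A$ and $u(E\cap B_i)$ lies in a measurable set $U_i$ with $|U_i|\le\varepsilon(5r_i)^{n-k}$.

Put $h_\delta:=\sum_i(10r_i)^k\mathbf 1_{U_i}$ and $h:=\liminf_j h_{1/j}$. By the definition of $\mathcal H^k$ and Fatou's lemma,
$$\mathcal H^k(A\cap u^{-1}(p))\le h(p),\qquad \int h\le C_n\,\varepsilon\,|A| .$$
This proves (a). For (b), apply the estimate to $\{\theta=0\}$ with $\varepsilon$ arbitrarily small, and to the null sets $\{0<\theta<j\}$, $j\in\mathbb N$. $\square$

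## 3 Reciprocity

Given $\varphi\in C^1(\mathbb R^n)$, put $\psi_x(q):=\langle q,x\rangle-\varphi(q)$. If $y$ is a contact point of $(p,\varphi(p))$ with $f$, then
$$\psi_x(p)=f(y)+\langle\nabla f(y),x-y\rangle\qquad\text{for all }x. \tag{2}$$

The use of density points to reach the endpoint in the next proof is modeled on sharp forms of the Morse–Sard theorem [2], [12].

**Theorem 3.1** *Let $n\ge2$, $f\in C^{1,\alpha_n}(\Omega)$ and $\varphi\in C^1(\mathbb R^n)$. For almost every $p$, the affine function $(p,\varphi(p))$ has no contact point with $f$ other than $\nabla\varphi(p)$.*

**Proof.** Write $\alpha:=\alpha_n$ and $u:=\nabla f$. We must show that $|u(S)|=0$, where $S$ is the Borel set
$$S:=\{y\in\Omega:\ \langle u(y),y\rangle-f(y)=\varphi(u(y)),\ \ y\ne\nabla\varphi(u(y))\}.$$
We apply Lemma 2.4(b), with $k=0$, to bounded parts of $S$. It suffices to show that $|u(S\cap B(x_0,r))|$ is $O(r^n)$ at every $x_0\in S$, and $o(r^n)$ when $x_0$ is also a density point of $S$.

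Fix $x_0\in S$, and let
$$p_0:=u(x_0),\qquad v:=x_0-\nabla\varphi(p_0),\qquad e:=v/|v|.$$
Choose open balls $U\subset\Omega$ and $P$, centered at $x_0$ and $p_0$, such that $u(U)\subset P$, $u$ has a finite Hölder constant $M$ on $U$, and $\langle e,\nabla\psi_x(q)\rangle\ge|v|/2$ for $(x,q)\in U\times P$. Put $L:=3M+2$. For $x\in U$ and $\rho>0$ let
$$W(x,\rho):=\{q\in P:\ |q-u(x)|\le L\rho^\alpha,\ \ |\psi_x(q)-f(x)|\le L\rho^{1+\alpha}\}.$$
Every line parallel to $e$ meets this set in a set of diameter at most $4L\rho^{1+\alpha}/|v|$. Hence, with $C$ independent of $x$ and $\rho$,
$$|W(x,\rho)|\le C\rho^{(n-1)\alpha+1+\alpha}=C\rho^n. \tag{3}$$
By (2) and Taylor's formula,
$$|\psi_x(u(y))-f(x)|\le M|x-y|^{1+\alpha}\qquad(x\in U,\ y\in S\cap U). \tag{4}$$
Thus $u(S\cap B(x_0,r))\subset W(x_0,r)$ for small $r$, which gives the first estimate.

Now let $x_0$ be a density point of $S$. For $y\in S\cap B(x_0,4r)$ we have, uniformly as $r\to0$,
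$$\psi_{x_0}(u(y))-f(x_0)=\psi_{x_0}(u(y))-\psi_{x_0}(p_0)=\langle v,u(y)-p_0\rangle+o(r^\alpha).$$
The left side is $O(r^{1+\alpha})$ by (4). So $\langle e,u(y)-p_0\rangle=o(r^\alpha)$ for these $y$. Every point of $B(x_0,3r)$ lies within $o(r)$ of $S$, and $u$ is $\alpha$-Hölder. Therefore, given $\varepsilon\in(0,1)$, for all small $r$ we have
$$|\langle e,u(y)-p_0\rangle|\le\varepsilon^{1+\alpha}r^\alpha\qquad\text{for all }y\in B(x_0,3r). \tag{5}$$

Put $\rho:=\varepsilon r$. For $|s|\le r$ let
$$h_s(z):=f(z+se)-f(z)-s\langle e,p_0\rangle .$$
By (5), $|h_s|\le\rho^{1+\alpha}$ on $B(x_0,2r)$. The Hölder constant of $\nabla h_s$ there is at most $2M$. Taylor's formula on $B(x,\rho)$ then gives
$$|u(x+se)-u(x)|=|\nabla h_s(x)|\le(2M+2)\rho^\alpha\qquad(x\in B(x_0,r)). \tag{6}$$

Choose a $\rho$-dense subset $\mathcal N$ of the disc $B(x_0,r)\cap(x_0+e^\perp)$ with at most $C_n\varepsilon^{1-n}$ points. Given $y\in S\cap B(x_0,r)$, take $x\in\mathcal N$ and $|s|\le r$ with $|y-x-se|\le\rho$. By (6), $|u(y)-u(x)|\le L\rho^\alpha$. Moreover
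$$\psi_x(u(y))-f(x)=\big[\psi_{x+se}(u(y))-f(x+se)\big]+h_s(x)-s\langle e,u(y)-p_0\rangle .$$
By (4) and (5), the absolute value of the right side is at most $(M+2)\rho^{1+\alpha}$. Hence $u(y)\in W(x,\rho)$, and (3) yields
$$|u(S\cap B(x_0,r))|\le C\,C_n\,\varepsilon^{1-n}\rho^n=C\,C_n\,\varepsilon\, r^n .$$
As $\varepsilon$ is arbitrary, the second estimate follows. $\square$

In one variable the derivative need not even be continuous.

**Theorem 3.2** *Let $f$ be differentiable on an open subset of $\mathbb R$, and let $\varphi\in C^1(\mathbb R)$. For almost every $p$, the affine function $(p,\varphi(p))$ has no contact point with $f$ other than $\varphi'(p)$.*

**Proof.** Define $S$ as above. It is a countable union of sets $S':=S\cap U\cap(f')^{-1}(P)$, where $U$ and $P$ are bounded open intervals and $|x-\varphi'(q)|\ge\kappa>0$ on $U\times P$. Fix such a set and $\varepsilon>0$. Let $A_j$ consist of the $y\in S'$ for which
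$$|f(x)-f(y)-f'(y)(x-y)|\le\varepsilon|x-y|\qquad\text{whenever }x\in U,\ |x-y|\le1/j .$$
These sets increase to $S'$. If $x,y\in A_j$ and $|x-y|\le1/j$, then (2) gives
$$\kappa|f'(y)-f'(x)|\le|\psi_x(f'(y))-\psi_x(f'(x))|=|f(y)+f'(y)(x-y)-f(x)|\le\varepsilon|x-y| .$$
Hence $|f'(A_j)|\le\varepsilon|U|/\kappa$. Outer Lebesgue measure is continuous along increasing unions, so $|f'(S')|\le\varepsilon|U|/\kappa$. Now let $\varepsilon\to0$. $\square$

## 4 Existence of sheets

Reciprocity gives information only where the transform has sheets. We now show that sheets exist near every point of the curved set.

### 4.1 Fibers of the gradient

**Proposition 4.1** *Let $n\ge2$, let $f\in C^{1,\alpha_n}(\Omega)$, and let $B\subset\Omega$ be a closed ball. For almost every $p$, the set $F_p:=\{x\in B:\nabla f(x)=p\}$ is totally disconnected.*

**Proof.** Write $\alpha:=\alpha_n$, and let $M$ be the Hölder constant of $u:=\nabla f$ on a neighborhood of $B$. We have $|u(B(x,r))|\le Cr^{n\alpha}=Cr^{n-1}$ for $x\in B$ and small $r$. By Lemma 2.4(a), $\mathcal H^1(F_p)<\infty$ for almost every $p$.

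Let $E$ be the set of $x\in B$ for which some unit vector $e$ satisfies
$$|u(x+se)-u(x)|=o(s^\alpha)\qquad\text{as }s\downarrow0 .$$
Suppose $F_p$ has finite length and is not totally disconnected. Then it contains a rectifiable arc, because a continuum of finite length is arcwise connected [4, Lemma 3.12]. Let $\gamma$ be an arclength parametrization of this arc. Wherever $\gamma'(t)$ exists and is a unit vector,
$$|u(\gamma(t)+s\gamma'(t))-u(\gamma(t))|=|u(\gamma(t)+s\gamma'(t))-u(\gamma(t+s))|=o(s^\alpha).$$
Hence $\mathcal H^1(E\cap F_p)>0$. By Lemma 2.4(b) with $k=1$, it therefore suffices to show that $|u(B(x_0,r))|=o(r^{n-1})$ for almost every $x_0\in E$.

Fix $\eta>0$. The set $E$ is covered by the closed sets
$$A_{e,j}:=\{x\in B:\ |u(x+se)-u(x)|\le\eta s^\alpha\ \text{ for }0\le s\le1/j\},$$
where $e$ runs over a countable dense subset of the unit sphere and $j$ over the large integers. Let $x_0$ be a density point of $A_{e,j}$. For small $r$, Hölder continuity gives
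$$|u(x+se)-u(x)|\le2\eta r^\alpha\qquad(x\in B(x_0,r),\ 0\le s\le r).$$
So on $B(x_0,r)$ the function $h(x):=f(x+re)-f(x)$ satisfies
$$|\nabla h|\le2\eta r^\alpha,\qquad |h-r\langle e,u\rangle|\le2\eta r^{1+\alpha}.$$
It follows that $|\langle e,u-u(x_0)\rangle|\le6\eta r^\alpha$ on this ball. Thus $|u(B(x_0,r))|\le C\eta r^{n-1}$, with $C$ depending only on $n$ and $M$. Letting $\eta$ tend to $0$ along a sequence completes the proof. $\square$

Say that a bounded open set $V$, with $\overline V\subset\Omega$, is *isolating for $p_0$* if
$$p_0\in\nabla f(V)\setminus\nabla f(\partial V).$$
A compact totally disconnected set has a base of relatively open and closed subsets. So if the fiber of $\nabla f$ through $x_0$ is totally disconnected near $x_0$, then $x_0$ has arbitrarily small neighborhoods which are isolating for $\nabla f(x_0)$.

### 4.2 A minimax construction

Here $n\ge1$, the function $f$ is merely of class $C^1$, and $V$ is isolating for $p_0$. We produce a critical value of $f_p:=f-\langle p,\cdot\rangle$ which is a Lipschitz function of $p$.

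Selecting critical values by homology classes is a standard device; see [20]. Lemma 4.3 is an elementary local substitute for the invertibility of the Fourier–Sato transform, which Vichery [19] applies to subdifferentials. Local topological methods for gradients of low regularity also appear in [7] and, in the plane, in [11].

Choose $\chi\in C_c^\infty(V)$, with $0\le\chi\le1$, equal to $1$ on an open neighborhood $V_0$ of the compact set $V\cap(\nabla f)^{-1}(p_0)$. Then choose $\eta,s>0$ such that
$$|\nabla f-p_0|\ge3\eta\ \text{ on }\overline V\setminus V_0,\qquad s|\nabla\chi|\le\eta .$$
Let $P$ be the open ball of center $p_0$ and radius $\eta$. For $p\in P$, the critical points of $f_p$ in $\overline V$ lie in $V_0$, and
$$\langle\nabla f_p,\nabla(f_p+s\chi)\rangle\ge\tfrac12|\nabla f_p|^2\qquad\text{on }V. \tag{7}$$
Let $\Lambda(p)$ be the compact set of critical values of $f_p$ on $V$. Thus $t\in\Lambda(p)$ if and only if $(p,-t)\in T(f|_V)$.

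Using singular homology with coefficients in $\mathbb Z/2$, in all degrees, put
$$A(p,t):=\{x\in V:f_p(x)<t\},\qquad A'(p,t):=\{x\in V:f_p(x)+s\chi(x)<t\},$$
$$\mathcal M(p,t):=H_*(A(p,t),A'(p,t)).$$
With $R:=\sup_{x\in V}|x|$, inclusions induce mutually compatible maps
$$\mathcal M(p,t)\to\mathcal M(p',t')\qquad\text{whenever }t'\ge t+R|p-p'|. \tag{8}$$
For fixed $p$, the group $\mathcal M(p,t)$ vanishes when $|t|$ is large. Since singular chains have compact support, every class of $\mathcal M(p,t)$ comes from $\mathcal M(p,t_1)$ for some $t_1<t$.

**Lemma 4.2** *Let $p\in P$. If $[a,b]$ meets neither $\Lambda(p)$ nor $\Lambda(p)+s$, then $\mathcal M(p,a)\to\mathcal M(p,b)$ is an isomorphism.*

**Proof.** We omit $p$ from the notation, and write $F:=f_p$, $G:=f_p+s\chi$ and $N:=V\setminus\operatorname{supp}\chi$. Since $A(t)\cap N=A'(t)\cap N$, excision identifies $\mathcal M(t)$ with $H_*(A(t)\cup N,A'(t)\cup N)$.

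The compact set
$$Z:=\{x\in\operatorname{supp}\chi:\ F(x)\in[a,b]\ \text{ or }\ G(x)\in[a,b]\}$$
contains no critical point of $F$. By (7), smoothing and cutting off a multiple of $-\nabla F$ gives a smooth vector field $X$, compactly supported in $V$, such that $XF,XG\le0$ everywhere and $XF,XG\le-1$ on a neighborhood $O$ of $Z$. Let $\Theta_\sigma$ be its flow. Choose $\delta>0$ with $\Theta_{-\sigma}(Z)\subset O$ for $0\le\sigma\le\delta$.

Let $[a',b']\subset[a,b]$ have length at most $\delta$, let $x\in A(b')$, and put $y:=\Theta_\delta(x)$. If $y\notin A(a')\cup N$, then $y\in Z$. The trajectory from $x$ to $y$ then lies in $O$, so that $F(y)<b'-\delta\le a'$, a contradiction. The same argument applies to $G$. Therefore $\Theta_\delta$ maps the pair $(A(b'),A'(b'))$ into $(A(a')\cup N,A'(a')\cup N)$.

For $\sigma\geq0$, the map $\Theta_\sigma$ sends each pair $(A(t),A'(t))$ into itself. Hence $\Theta_\delta$ induces a two-sided inverse of $\mathcal M(a')\to\mathcal M(b')$. Subdividing $[a,b]$ finishes the proof. $\square$

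**Lemma 4.3** *There exist $p\in P$ and $t\in\mathbb R$ such that $\mathcal M(p,t)\ne0$.*

**Proof.** After a translation and the subtraction of an affine function, we may assume that $0\in V$, $f(0)=0$ and $\nabla f(0)=p_0=0$. Consider the open sets
$$\mathcal A:=\{(x,p)\in V\times P:x\in A(p,s)\},\qquad \mathcal A':=\{(x,p)\in V\times P:x\in A'(p,s)\}.$$
Let $g(x):=\inf_{p\in P}f_p(x)=f(x)-\eta|x|$. The projection onto $V$ maps $\mathcal A$ onto $D:=\{g<s\}$ and $\mathcal A'$ onto $D':=\{g+s\chi<s\}$, in both cases with convex fibers. A partition of unity gives continuous sections, and the straight line homotopies in the fibers show that both maps are homotopy equivalences. Thus
$$H_*(\mathcal A,\mathcal A')\cong H_*(D,D').$$

We have $g(0)=0$, $\chi(0)=1$, and $g<0$ on a punctured neighborhood of $0$. So for a small ball $B$ centered at $0$,
$$(B,B\setminus\{0\})\subset(D,D')\subset(\mathbb R^n,\mathbb R^n\setminus\{0\}).$$
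The composite inclusion is an isomorphism on $H_n$. Hence $H_n(\mathcal A,\mathcal A')\ne0$.

We now use two standard facts about cohomology with compact supports.

- For open sets $U'\subset U\subset\mathbb R^m$, one has $H_j(U,U')\cong H_c^{m-j}(U\setminus U')$ [16, Theorem 6.9.10].
- If $\pi:Y\to P$ is a continuous map of locally compact Hausdorff spaces and all its fibers have zero $H_c^*$, then $H_c^*(Y)=0$. Indeed, the stalks of $R\pi_!(\mathbb Z/2)$ are the groups $H_c^*$ of the fibers [9, §§2.5–2.6].

Apply them to $Y:=\mathcal A\setminus\mathcal A'$ and its projection onto $P$. Since $H_c^*(Y)\ne0$, some fiber $A(p,s)\setminus A'(p,s)$ has nonzero $H_c^*$. For this $p$ we get $\mathcal M(p,s)\ne0$. $\square$

**Proposition 4.4** *If $f\in C^1(\Omega)$ and $V$ is isolating for some $p_0$, then $T(f|_V)$ has a sheet.*

**Proof.** By Lemma 4.3, there are $p_1\in P$, $t_1<t_0$ and a class $\xi\in\mathcal M(p_1,t_1)$ whose image in $\mathcal M(p_1,t_0)$ is nonzero. Put $\delta:=(t_0-t_1)/4$ and $P':=\{p\in P:R|p-p_1|<\delta\}$. For $p\in P'$ and $t\ge t_1+\delta$, let $\xi(p,t)$ be the image of $\xi$ in $\mathcal M(p,t)$, and set
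$$\tau(p):=\inf\{t\ge t_1+\delta:\ \xi(p,t)=0\}<\infty .$$

For $t\le t_0-\delta$, the class $\xi(p,t)$ maps to the nonzero image of $\xi$ in $\mathcal M(p_1,t_0)$. Hence $\tau(p)\ge t_0-\delta>t_1+\delta$. By (8), $\tau$ is $R$-Lipschitz. By Lemma 4.2, $\tau(p)\in\Lambda(p)\cup(\Lambda(p)+s)$.

So for each $p\in P'$, one of the points $(p,-\tau(p))$ and $(p,s-\tau(p))$ belongs to $T(f|_V)$. One of these alternatives holds on a non-null set, and this gives a sheet. $\square$

## 5 Biduality

**Theorem 5.1** *Let $n\ge2$ and $f\in C^{1,\alpha_n}(\Omega)$. Then*
$$\mathcal E(T(f))=\operatorname{cl}\,\{Jf(x):x\in\operatorname{Cur}f\}. \tag{9}$$
*Consequently, if $g\in C^{1,\alpha_n}(\Omega)$ and $T(f)\subset T(g)$, then $f=g$ on $\operatorname{Cur}f$. In particular, $f=g$ if $f$ is nowhere developable.*

**Proof.** Let $\varphi\in C^1(\mathbb R^n)$. By Theorem 3.1 and (1), for almost every $q\in Q_\varphi(T(f))$ the point $x:=\nabla\varphi(q)$ is a contact point of $(q,\varphi(q))$ and lies in $\operatorname{Cur}f$. For such $q$ we have $j_\varphi(q)=Jf(x)$. Every essential point of $Q_\varphi(T(f))$ is a limit of such points $q$, and $j_\varphi$ is continuous. This proves the inclusion $\subset$.

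Conversely, let $x_0\in\operatorname{Cur}f$, and let $B\subset\Omega$ be a closed ball centered at $x_0$. Since $|\nabla f(\operatorname{int}B)|>0$, Proposition 4.1 provides an isolating set $V\subset B$. By Proposition 4.4, $T(f|_V)$ has a sheet $\varphi$. Almost every $q\in Q_\varphi(T(f|_V))$ is essential for this set and satisfies the conclusion of Theorem 3.1. For such $q$,
$$j_\varphi(q)\in\mathcal E(T(f))\cap Jf(V).$$
Shrinking $B$, we obtain $Jf(x_0)\in\mathcal E(T(f))$.

Finally, $T(f)\subset T(g)$ implies $\mathcal E(T(f))\subset\mathcal E(T(g))$. So for $x\in\operatorname{Cur}f$ the jet $Jf(x)$ is a limit of jets of $g$, whence $f(x)=g(x)$. $\square$

**Corollary 5.2** *Let $n\ge2$, and let $\Sigma,\Sigma'\subset\mathbb R^{n+1}$ be compact connected embedded hypersurfaces without boundary, of class $C^{1,\alpha_n}$. Suppose that $\Sigma$ is nowhere developable and that every hyperplane tangent to $\Sigma$ is tangent to $\Sigma'$. Then $\Sigma=\Sigma'$.*

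**Proof.** Take any small open piece of $\Sigma$, and choose coordinates in which it is the graph of a function $f$. As in the preceding proof, $T(f)$ has a sheet $\varphi$. The points of $\Sigma'$ with a nonvertical tangent hyperplane are covered by the graphs of countably many functions $g_j$ of class $C^{1,\alpha_n}$, all contained in $\Sigma'$. Thus $T(f)\subset\bigcup_jT(g_j)$.

Apply Theorem 3.1 to $f$ and to all the $g_j$. For almost every $p\in Q_\varphi(T(f))$, the affine function $(p,\varphi(p))$ touches both $f$ and some $g_j$ at the point $\nabla\varphi(p)$. So $\Sigma'$ meets the chosen piece. As $\Sigma'$ is closed, $\Sigma\subset\Sigma'$. By invariance of domain, $\Sigma$ is open and closed in $\Sigma'$, and the two sets are equal. $\square$

We do not know whether the assumption that $\Sigma$ is nowhere developable can be dropped from this corollary. In one variable no such assumption is needed, and we can answer the question of [1, Remark A.4].

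**Theorem 5.3** *Two differentiable functions $f,g$ on an open interval $I$ which have the same set of tangent lines are equal.*

**Proof.** Suppose $f$ is not affine on $[a,b]\subset I$. For $p$ near the slope of the chord, either the maximum or the minimum of $x\mapsto px-f(x)$ over $[a,b]$ is attained in $(a,b)$, and the same choice works for all these $p$. The extremal value is a Lipschitz function of $p$. Hence $T(f|_{(a,b)})$ has a sheet. Applying Theorem 3.2 to $f$ and to $g$, we find a point of $(a,b)$ at which $f=g$. The same holds with $f$ and $g$ interchanged.

Let $Z$ be the closed set of points of $I$ having no neighborhood on which both functions are affine. By what precedes and continuity, $f=g$ on $Z$. If $Z$ is empty, both functions are affine with the same tangent line, so they are equal.

Otherwise, observe that $Z$ has no isolated point, since a differentiable function which is affine on each side of a point is affine near it. So $f-g$ and its derivative vanish on $Z$. Each component of $I\setminus Z$ has an end point in $Z$, and $f-g$ is affine on that component. Hence $f=g$ on $I$. $\square$

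## 6 Hidden sheets

Below the exponent $\alpha_n$, a function can be tangent on a Cantor set to all the tangent hyperplanes of a distant piece of hypersurface. The use of a Cantor set and of Whitney's extension theorem goes back to the counterexamples to Sard's theorem [21], [10]. An additional difficulty here is that the plates to be fitted together have different normals. We handle it by the standard greedy algorithm for coverings.

Fix $0<\alpha<1$. For an affine function $\ell$, set
$$\|\ell\|_{x,r}:=r^{-\alpha}|\nabla\ell|+r^{-1-\alpha}|\ell(x)| .$$
If $|x-y|\le r$ and $0<\lambda\le1$, then
$$\|\ell\|_{y,\lambda r}\le2\lambda^{-1-\alpha}\|\ell\|_{x,r}. \tag{10}$$

**Proposition 6.1** *Let $n\ge2$, let $B:=B(x_0,r_0)$, and let $\Gamma$ be a nonempty compact set of affine functions. Assume one of the following conditions.*

*(a) $\alpha<\alpha_n$ and $\Gamma=\{(p,\varphi(p)):p\in P\}$, where $P$ is compact and convex, $\varphi\in C^1(\mathbb R^n)$, and some unit vector $e$ satisfies $\langle e,x-\nabla\varphi(p)\rangle>0$ on $B\times P$.*

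*(b) $\alpha<(n-1)/(n+1)$.*

*Then there are a compact nowhere dense set $K\subset B$ and a function $F\in C^{1,\alpha}(\mathbb R^n)$, smooth outside $K$, such that every element of $\Gamma$ has a contact point with $F$ in $K$.*

**Proof.** Let $D>0$ bound the diameter of $\Gamma$ for $\|\cdot\|_{x_0,r_0}$. We first find $d\in(0,n)$ and $C\ge1$ with the following property.

$(*)$ For $x\in B$, $0<r\le r_0$ and $0<\lambda<1$, every subset of $\Gamma$ of diameter at most $2D$ for $\|\cdot\|_{x,r}$ is covered by at most $C\lambda^{-d}$ sets of diameter at most $D/2$ for $\|\cdot\|_{x,\lambda r}$.

In case (b), use the coordinates $(\nabla\ell,\ell(x))$. Cut the first $n$ of them at scale $(\lambda r)^\alpha$ and the last one at scale $(\lambda r)^{1+\alpha}$. This gives $(*)$ with $d=n\alpha+1+\alpha<n$.

In case (a), let $p'$ be the projection of $p$ onto $e^\perp$. The affine function $(p,\varphi(p))$ takes the value $\psi_x(p)$ at $x$. By the mean value theorem and the assumption on $e$, there is $L$ such that
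$$|p-q|\le L\big(|p'-q'|+|\psi_x(p)-\psi_x(q)|\big)\qquad(x\in B,\ p,q\in P).$$
So it suffices to cut the $n-1$ coordinates $p'$ at a small multiple of the scale $(\lambda r)^\alpha$, and $\psi_x(p)$ at a small multiple of the scale $(\lambda r)^{1+\alpha}$. This gives $(*)$ with $d=(n-1)\alpha+1+\alpha<n$.

Call *cell* a triple $(x,r,G)$, where $B(x,r)\subset B$ and $G\subset\Gamma$ is nonempty and compact, of diameter at most $D$ for $\|\cdot\|_{x,r}$. We show that, for a small $\lambda$ independent of the cell, every cell has *children* $(x_j,\lambda r,G_j)$. These are finitely many cells such that $G=\bigcup_jG_j$ and the balls $B(x_j,\lambda r)$ lie in $B(x,r)$, at mutual distances at least $\lambda r$.

Choose $m\ge c_n\lambda^{-n}$ points $x_j\in B(x,r/2)$ at mutual distances at least $3\lambda r$. Choose a set $\mathcal N\subset G$ which is $\frac18D\lambda^{1+\alpha}$-dense in $G$ for $\|\cdot\|_{x,r}$. By comparison of volumes, we may take
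$$\#\mathcal N\le(C_n\lambda^{-1-\alpha})^{n+1}.$$
By (10), $\mathcal N$ is $D/4$-dense in $G$ for each norm $\|\cdot\|_{x_j,\lambda r}$, and $G$ has diameter at most $2D$ for $\|\cdot\|_{x_j,r}$.

For $j=1,\dots,m$ in turn, apply $(*)$ at $x_j$. It gives a set $\mathcal N_j\subset\mathcal N$, of diameter at most $D/2$ for $\|\cdot\|_{x_j,\lambda r}$, which contains a proportion at least $\lambda^d/C$ of the points not yet covered. The number of points left after $m$ steps is at most
$$(C_n\lambda^{-1-\alpha})^{n+1}\exp(-c_n\lambda^{d-n}/C).$$
Since $d<n$, this is less than $1$ for small $\lambda$. Fix such a $\lambda<1/2$. Let $G_j$ consist of the elements of $G$ within distance $D/4$ of $\mathcal N_j$ for $\|\cdot\|_{x_j,\lambda r}$. After discarding the empty sets, we have the required children.

Iterate, starting from $(x_0,r_0,\Gamma)$. Let $K$ be the set of points which belong to a ball of every generation. It is compact and totally disconnected, hence nowhere dense. Each $y\in K$ determines a chain of cells, whose sets $G$ decrease to a single affine function $\ell_y$. Since children cover their parent, every element of $\Gamma$ is some $\ell_y$.

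Let $y\ne z$ be points of $K$, and let $(x,r,G)$ be their last common cell. Then $|y-z|\ge\lambda r$ and $\|\ell_y-\ell_z\|_{z,r}\le2D$. Therefore
$$|\nabla\ell_y-\nabla\ell_z|\le2D\lambda^{-\alpha}|y-z|^\alpha,\qquad|\ell_y(z)-\ell_z(z)|\le2D\lambda^{-1-\alpha}|y-z|^{1+\alpha}.$$
These are the hypotheses of Whitney's extension theorem in $C^{1,\alpha}$ [17, Chapter VI, §2]. It yields $F\in C^{1,\alpha}(\mathbb R^n)$, smooth outside $K$, with $F(y)=\ell_y(y)$ and $\nabla F(y)=\nabla\ell_y$ for $y\in K$. $\square$

**Theorem 6.2** *Let $n\ge2$ and $0<\alpha<\alpha_n$, and put $q(x):=\frac12|x|^2$.*

*(a) There are nowhere developable functions $f_1\ne f_2$ in $C^{1,\alpha}(\mathbb R^n)$ with $T(f_1)=T(f_2)$. The differences $f_i-q$ can be taken with compact support and arbitrarily small $C^{1,\alpha}$ norm. Formula (9) fails for $f_1$.*

*(b) There are two distinct nowhere developable embedded spheres of class $C^{1,\alpha}$ in $\mathbb R^{n+1}$ with the same tangent hyperplanes. They can be taken arbitrarily $C^{1,\alpha}$-close to the unit sphere.*

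**Proof.** (a) Let $B_0:=B(0,1)$. Choose a smooth function $b\ne0$, with compact support in the interior of $B_0$, such that $\|D^2b\|\le1/2$. Put $q_1:=q$ and $q_2:=q+b$. Each $\nabla q_i$ is a diffeomorphism of $\mathbb R^n$ which is the identity outside $B_0$. So the affine functions tangent to $q_i$ at points of $B_0$ form the graph $\Gamma_i$ over $B_0$ of the smooth convex conjugate $q_i^*$, and $\nabla q_i^*(B_0)=B_0$.

Fix a unit vector $e$. Put $a_1:=3e$ and $a_2:=-3e$, and let $U_i$ be the open ball of radius $1$ centered at $a_i$. Proposition 6.1(a) applies to $\Gamma_i$ and $B(a_i,1/2)$, with the direction $a_i/3$. It gives a function $F_i$ and a set $K_i$. Take $\zeta_i\in C_c^\infty(U_i)$ equal to $1$ near $B(a_i,1/2)$, and set
$$w:=\zeta_1(F_1-q)+\zeta_2(F_2-q).$$

Let $O:=(U_1\cup U_2)\setminus(K_1\cup K_2)$. Let $\mathcal F$ be the Fréchet space of smooth functions on $\mathbb R^n$ which vanish, with all their derivatives, outside $O$. For each $x\in O$, the condition $\det D^2(q+w+h)(x)\ne0$ defines an open dense set of $h\in\mathcal F$. By Baire's theorem, some $h\in\mathcal F$ satisfies it at all points of a countable dense subset of $O$. Put
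$$f_i:=q_i+w+h .$$
Each $f_i$ is smooth with nondegenerate Hessian on a dense open set, so it is nowhere developable.

Outside $B_0$, the two functions have the same jets. The affine functions tangent to $f_i$ at points of $B_0$ form $\Gamma_i$, and each of them is tangent to both $f_1$ and $f_2$ at a point of $K_i$. Hence $T(f_1)=T(f_2)$, although $f_2-f_1=b\ne0$. Moreover $\mathcal E(T(f_1))$ contains $Jq_2(B_0)$, which is not contained in the closed set $Jf_1(\mathbb R^n)$. So (9) fails.

Replacing $f_i$ by $\varepsilon^2f_i(\cdot/\varepsilon)$ preserves all these properties. It leaves $q$ unchanged, and the $C^{1,\alpha}$ norm of $f_i-q$ becomes $O(\varepsilon^{1-\alpha})$.

(b) The projective map
$$(x,z)\mapsto\Big(\frac{\sqrt2\,x}{z+1},\ \frac{z-1}{z+1}\Big)$$
is a diffeomorphism of $\{z>-1\}$ onto a half-space. It sends the graph of $q$ onto the unit sphere minus its north pole. It preserves hyperplanes, tangency and the nonvanishing of the Gauss curvature. For small $\varepsilon$, the images of the graphs of $f_1$ and $f_2$, completed by the north pole, are the required spheres. $\square$

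**Remark.** The size of the transform is governed by a smaller exponent. If $f\in C^{1,\alpha}(\Omega)$, the affine functions tangent to $f$ over a ball of radius $r$ lie in a set of volume $O(r^{(n+1)\alpha+1})$, locally uniformly. So $T(f)$ is null in $\mathbb R^{n+1}$ when $\alpha>(n-1)/(n+1)$. When $0<\alpha<(n-1)/(n+1)$, apply Proposition 6.1(b) to an exhaustion of $\mathbb R^{n+1}$ by compact sets, in a locally finite family of disjoint balls, and glue with cutoff functions. This gives a function in $C^{1,\alpha}(\mathbb R^n)$ which is tangent to every nonvertical hyperplane. For $(n-1)/(n+1)<\alpha<\alpha_n$, biduality thus fails even though the transform is a null set.

## 7 Ekeland functions and Legendre functions

When the transform is single-valued and the gradient has totally disconnected fibers, no Hölder condition is needed.

**Theorem 7.1** *Let $n\ge1$ and $f\in C^1(\Omega)$, and suppose that the fibers of $\nabla f$ are totally disconnected. The following assertions are equivalent.*

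*(a) $f$ is an Ekeland function.*

*(b) $\nabla f$ is injective.*

*(c) $\nabla f$ is a homeomorphism onto an open set $\Omega^*$, the function $f^E$ belongs to $C^1(\Omega^*)$, and $\nabla f^E=(\nabla f)^{-1}$.*

**Proof.** Clearly (c) implies (b), and (b) implies (a). Assume (a). Let $x_0\in\Omega$, $p_0:=\nabla f(x_0)$ and $\rho>0$. Translate so that $x_0=0$, which replaces $f^E$ by $f^E-\langle\cdot,x_0\rangle$. Choose a neighborhood $V\subset B(0,\rho)$ of $0$ which is isolating for $p_0$. We use the notation of Section 4.2, with $R\le\rho$.

For $p\in P$, the set $\Lambda(p)$ is empty or consists of the single value $\gamma(p):=-f^E(p)$. Let $P_1$ be the set of $p\in P$ such that $\mathcal M(p,t)\ne0$ for some $t$. It is nonempty by Lemma 4.3.

Let $p\in P_1$. Lemma 4.2 shows that $\Lambda(p)$ is nonempty and that $\mathcal M(p,t)=0$ for $t\notin[\gamma(p),\gamma(p)+s]$. Since every class comes from an earlier level, $\mathcal M(p,t)$ is nonzero for some $t$ in the interior of this interval. By Lemma 4.2 again, $\mathcal M(p,a)\to\mathcal M(p,b)$ is nonzero whenever $\gamma(p)<a<b<\gamma(p)+s$.

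Let $p'\in P$ satisfy $\delta:=\rho|p-p'|<s/2$. By (8), the preceding map factors through $\mathcal M(p',t)$ for every $t\in[a+\delta,b-\delta]$. Hence
$$\mathcal M(p',t)\ne0\qquad\text{for }\gamma(p)+\delta<t<\gamma(p)+s-\delta .$$
It follows that $p'\in P_1$ and $|\gamma(p')-\gamma(p)|\le\delta$. As $P$ is convex, we get $P_1=P$, and $\gamma$ is $\rho$-Lipschitz on $P$.

In the original coordinates, we have shown that $\nabla f(\Omega)$ contains a neighborhood of $p_0$ on which $f^E-\langle\cdot,x_0\rangle$ is $\rho$-Lipschitz. Since $\rho$ is arbitrary, $f^E$ is strictly differentiable at $p_0$, with gradient $x_0$. In particular $p_0$ determines $x_0$, and $\nabla f(\Omega)$ is open. A function which is strictly differentiable at every point of an open set is of class $C^1$. This proves (c). $\square$

In particular, the inverse of a continuous injective gradient on an open subset of $\mathbb R^n$ is again a gradient. So in finite dimensions the $C^1$ conclusions of [14, Lemma 4.3] hold without pointwise Lipschitz bounds on $\nabla f$ or on its inverse.

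## 8 Envelopes and characteristics

Let $H\in C^1(\mathbb R^n)$, and consider the problem
$$D_tu+H(D_xu)=0,\qquad u(\cdot,0)=g .$$
There are two classical ways to construct a possibly multivalued solution. The first one transports the jets of $g$ by the characteristic flow
$$\Phi_t(x,p,z):=\big(x+t\nabla H(p),\ p,\ z+t\langle p,\nabla H(p)\rangle-tH(p)\big).$$
The second one takes the envelope of the affine solutions which are tangent to $g$ at time $0$. At time $t$, these form the set
$$T_t(g):=\{(p,c+tH(p)):(p,c)\in T(g)\}.$$
This envelope is the multivalued form of the Hopf formula $(g^L+tH)^L$ considered in [14, Section 7].

**Corollary 8.1** *Let $n\ge2$. If $g\in C^{1,\alpha_n}(\mathbb R^n)$ is nowhere developable, then for every $H\in C^1(\mathbb R^n)$ and every $t\in\mathbb R$,*
$$\mathcal E(T_t(g))=\Phi_t\big(Jg(\mathbb R^n)\big).$$
*For each $0<\alpha<\alpha_n$ there is a nowhere developable $g\in C^{1,\alpha}(\mathbb R^n)$ for which this equality fails for every $H$ and every $t$.*

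**Proof.** For $\varphi\in C^1(\mathbb R^n)$ one has
$$Q_{\varphi+tH}(T_t(g))=Q_\varphi(T(g)),\qquad j_{\varphi+tH}=\Phi_t\circ j_\varphi .$$
Since $\Phi_t$ is a homeomorphism, $\mathcal E(T_t(g))=\Phi_t(\mathcal E(T(g)))$. The two assertions now follow from Theorem 5.1 and Theorem 6.2(a). $\square$
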